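# THE CRITICAL MESH EXPONENT FOR SECOND-ORDER CONVERGENCE OF MESH ADAPTIVE DIRECT SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson and Audet asserted that dense refining directions lead mesh adaptive direct search (MADS) to second-order stationary points of constrained problems. We show that the mesh itself can prevent this. On the standard mesh, there is a quadratic program in three variables with a strict saddle that no choice of poll directions can leave. We then determine how fine the mesh must be under linear constraints. Let the mesh size be the $a$th power of the poll size, and let every mesh point in the poll region be tried. For each face of a polyhedron with algebraic coefficients, we give a formula for a rational number $a^*\in[1,2]$ such that convergence to a strict saddle on that face is impossible if $a>a^*$ and possible if $1<a<a^*$. For almost every system of $m<n$ active constraints in $\mathbb R^n$, $a^*=1+m/n$. For arbitrary real coefficients, every $a>2$ suffices, and we characterize the faces on which the standard value $a=2$ fails.

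**Key words.** mesh adaptive direct search, derivative-free optimization, second-order optimality conditions, saddle points, Diophantine approximation

## 1. Introduction

We study mesh adaptive direct search (MADS) [8] for the problem

$$\min_{x\in\Omega} f(x),\tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ and infeasible trial points are simply rejected. MADS has two length scales, the mesh size $\Delta^m_k$ and the poll size $\Delta^p_k$. We call $a$ the *mesh exponent* when $\Delta^m_k$ is proportional to $(\Delta^p_k)^a$. The standard instances LTMADS [8] and OrthoMADS [3] have $a=2$. Any $a>1$ permits dense poll directions, so the first-order theory does not distinguish between exponents.

Second-order analysis of these methods began with Abramson's study of pattern search [1]. Abramson and Audet [2] then asserted that dense refining directions give second-order stationarity under general constraints. Their analysis has recently been adapted to a stochastic method [13]. For unconstrained problems, second-order guarantees are known for direct searches that estimate curvature [4, 15]. Convergence to local minimizers can also be obtained by adding a step that samples a ball of fixed radius densely [6]. The counterexamples in [5, 7, 17] concern first-order behavior or discontinuous functions.

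This paper shows that the assertions of [2] are false, and that no rule for choosing poll directions can restore them on the standard mesh. The reason is geometric. At a saddle on a face of a polyhedron, a step of length $\Delta$ gains an amount of order $\Delta^2$ from negative curvature. If the multipliers are positive, it loses an amount proportional to its distance from the face. The mesh must therefore supply a feasible point within a small multiple of $\Delta^2$ of the face, and whether it does is an arithmetic question.

We answer that question by computing a *critical exponent*. Above it, a run that polls every mesh point in the poll region cannot converge to a strict saddle on the face. Below it, there is a quadratic program on which every poll rule stalls at one. In the table, a cone is *pinched* if it has no interior within the smallest rational subspace containing the directions of the face, and $\rho$ is a ratio of dimensions given in Definition 4.1.

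| Active linear constraints | Critical exponent |
|---|---|
| real coefficients, pinched cone | $2$, and $a=2$ fails |
| algebraic coefficients, cone not pinched | $1+\rho<2$ |
| almost every system of $m<n$ constraints | $1+m/n$ |
| one constraint whose algebraic coefficients span a space of dimension $r\ge2$ over $\mathbb Q$ | $1+1/r$ |
| one constraint in $\mathbb R^2$ whose irrational slope has irrationality exponent $\mu$ | $1+1/\mu$ |

In the third and fourth rows, the lower bound does not depend on starting at the saddle. Given a fine enough initial mesh, a suitably chosen SEARCH step produces convergence to the saddle from every feasible point with a higher objective value.

Rationality of the constraints already appears as a hypothesis in the first-order theory of Lewis and Torczon [18]. Our number-theoretic tools are classical: Schmidt's subspace theorem [19], lattice transference [9], and the rescaling of lattices as in Dani [12]. Formulas for Diophantine exponents as extrema over rational subspaces are also known; see [19, 10]. The contribution here is to show that these quantities, together with the position of the feasible cone, govern the second-order behavior of MADS.

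Section 2 specifies the algorithms, and Section 3 reviews the stationarity results at issue. Section 4 contains the main theorems. Section 5 gives explicit examples, and Section 6 discusses what remains open.

**Notation.** Norms are Euclidean, and $\Pi_E$ is the orthogonal projection onto a subspace $E$. A subspace is *rational* if it is spanned by integer vectors. Intersections and orthogonal complements of rational subspaces are rational, and the projections onto them have rational matrices. A function is $C^{1,1}$ near a point if it has a Lipschitz gradient on a neighborhood of that point.

## 2. Mesh Adaptive Direct Search

We use the coordinate mesh, as do LTMADS and OrthoMADS. Fix an integer $\tau\ge2$, a constant $\kappa\ge1$, and an exponent $a>1$. For each *level* $\ell=0,1,2,\dots$, put

$$\delta_\ell=\tau^{-\ell},\qquad \Delta_\ell=\delta_\ell^{1/a},\qquad F_\ell=\{s\in\delta_\ell\mathbb Z^n:\ 0<\|s\|\le\kappa\Delta_\ell\}.$$

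Iteration $k$ has a level $\ell_k$, mesh size $\Delta_k^m=\delta_{\ell_k}$, and poll size $\Delta_k^p=\kappa\Delta_{\ell_k}$. Its mesh is the union of the sets $x+\delta_{\ell_k}\mathbb Z^n$ over the previously evaluated points $x$.

**Definition 2.1.** *A* frame *at iteration $k$ is a set $x_k+S_k$, where $S_k\subseteq F_{\ell_k}$ positively spans $\mathbb R^n$. It is* full *if $S_k=F_{\ell_k}$. A* poll rule *is any way of choosing and ordering the sets $S_k$, possibly random or dependent on the problem.*

> **MADS with mesh exponent $a$**
>
> - INITIALIZATION: Choose $x_0\in\Omega$ and a level $\ell_0$.
> - SEARCH AND POLL: Look for a feasible point with value below $f(x_k)$, first in a finite, possibly empty, subset of the mesh and then in the frame. The iteration may end once such a point is found.
> - UPDATE: On success, take such a point as $x_{k+1}$, and let $\ell_{k+1}$ be $\ell_k$ or $\max\{\ell_0,\ell_k-1\}$. Otherwise set $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+1$.

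Full frames are expensive. We use them to separate the limitations of the mesh from those of a particular poll rule.

## 3. Existing Stationarity Results

Our assumptions on a run and on a point $\hat x$ are the following.

**A1.** The value $f(x_0)$ is finite, and the iterates are bounded.

**A2.** The function $f$ is $C^{1,1}$ near $\hat x$.

**A3.** Near $\hat x$, the set $\Omega$ coincides with $\hat x+K$, where the cone $K=\{x:Ax\ge0\}$ has nonempty interior and $L=\ker A\ne\{0\}$.

The subspace $L$ consists of the directions of the face containing $\hat x$. The rows of $A$ need not be independent. We write $P=\Pi_L$ and $Q=I-P$.

A bounded set contains finitely many points of $x_0+\delta_\ell\mathbb Z^n$, so A1 forces the levels to be unbounded. Hence every level $\ell\ge\ell_0$ has an unsuccessful iteration. A *refining subsequence* is a convergent subsequence of unsuccessful iterates whose levels tend to infinity, and its limit is a *refined point*. The accumulation points of its normalized feasible poll steps are its *refining directions*.

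Under A1–A3, the first-order theorem of Audet and Dennis [8], which rests on the calculus of Clarke [11], reads as follows.

**Theorem 3.1.** *If the refining directions at a refined point $\hat x$ are dense among the unit vectors of $\operatorname{int}K$, then $\hat x$ is a KKT point: $\nabla f(\hat x)^Tv\ge0$ for all $v\in K$.*

Full frames satisfy the density hypothesis, because $\Delta_\ell/\delta_\ell\to\infty$.

Let $\partial^2f$ be the generalized Hessian of [16], which is $\{\nabla^2f\}$ for $C^2$ functions. Abramson and Audet proved that a local minimizer $\hat x$ satisfies

$$\max_{B\in\partial^2f(\hat x)}v^TBv\ge0\quad\text{for every feasible direction $v$ with }\nabla f(\hat x)^Tv=0.\tag{3.1}$$

They also made two claims about a refined point $\hat x$ at which the hypertangent cone is nonempty and the refining directions are dense in it. Under A3, that cone is $\operatorname{int}K$.

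- **(C1)** If $f$ is $C^{1,1}$ and $\Omega$ is regular near $\hat x$, then (3.1) holds.
- **(C2)** If $\Omega$ is convex near $\hat x$, and $f$ is twice strictly differentiable at $\hat x$ with nonsingular Hessian, then $\hat x$ is a strict local minimizer.

These are Theorems 4.8 and 4.9 in the 2005 manuscript of [2], which is the version we use. In the proof of (C1), a factor equal to the step length is lost between displays (4.5) and (4.6). With that factor restored, the negative bound tends to zero and yields no contradiction.

**Definition 3.2.** *Under A2 and A3, a KKT point $\hat x$ is a* strict saddle *if some $v\in L$ satisfies $v^TBv<0$ for all $B\in\partial^2f(\hat x)$.* Strict complementarity *holds if $\nabla f(\hat x)^Tu>0$ for all $u\in K\setminus L$.*

A strict saddle violates (3.1). Under strict complementarity, every KKT point that violates (3.1) is a strict saddle. Section 5.3 shows that, without strict complementarity, no exponent and no poll rule can guarantee (3.1).

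By [16], the map $\partial^2f$ is locally bounded and has a closed graph. Moreover, $f(x+s)=f(x)+\nabla f(x)^Ts+\frac12s^TBs$ for some $B\in\partial^2f(y)$ with $y$ between $x$ and $x+s$. For $v$ as in Definition 3.2, compactness therefore gives a $\gamma>0$ such that

$$f(x+s)\le f(x)+\nabla f(x)^Ts-\gamma\|s\|^2\tag{3.2}$$

whenever $x$ is near $\hat x$, $s$ is short, and $s/\|s\|$ is near $\pm v/\|v\|$.

## 4. New Second-Order Results

Section 4.1 defines the arithmetic invariants of $K$. Section 4.2 relates them to the steps available on the mesh. Section 4.3 proves the matching upper and lower bounds.

### 4.1. The Arithmetic of a Face

**Definition 4.1.** *Let $W$ be the smallest rational subspace containing $L$. The cone $K$ is* pinched *if $K\cap W$ does not span $W$. Put*

$$\rho=\max\left\{\frac{\dim(V\cap L^\perp)}{\dim V}:\ \{0\}\ne V\subseteq W,\ V\text{ rational}\right\}.\tag{4.1}$$

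If a nonzero $h\in\mathbb Z^n\cap W$ had $Ph=0$, then $W\cap h^\perp$ would be a smaller rational subspace containing $L$. So $Ph\ne0$ for all such $h$, and $\rho<1$. We set $\omega=\rho/(1-\rho)$. Taking $V=W$ shows that $\rho=0$ exactly when $L$ is rational.

**Definition 4.2.** *The matrix $A$ is* typical *if either $\rho=0$, or some maximizer $V$ in (4.1), with $N=V\cap L^\perp$, has the following property. For every $\varepsilon>0$ there is a $c>0$ such that*

$$\|Ph\|\ge c\|h\|^{-\omega-\varepsilon}\quad\text{for all nonzero }h\in\mathbb Z^n\cap W,\tag{4.2}$$

$$\|\Pi_Nz\|\ge c\|z\|^{-1/\omega-\varepsilon}\quad\text{for all }z\in\mathbb Z^n\text{ with }\Pi_Vz\ne0.\tag{4.3}$$

When $\rho=0$, inequality (4.2) holds trivially. To show that algebraic matrices are typical, we make a standard application of the subspace theorem [19, Chapter VI].

**Theorem 4.3** (Schmidt). *Let $\lambda_1,\dots,\lambda_p$ be independent linear forms in $p\ge2$ variables with real algebraic coefficients, and let $\varepsilon>0$. The nonzero $z\in\mathbb Z^p$ with $|\lambda_1(z)\cdots\lambda_p(z)|<\|z\|^{-\varepsilon}$ lie in finitely many proper rational subspaces.*

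**Lemma 4.4.** *If $A$ has algebraic entries, then it is typical. For $1\le m<n$, almost every $A\in\mathbb R^{m\times n}$ is typical and has $W=\mathbb R^n$ and $\rho=m/n$.*

*Proof.* Let $E$ be a rational subspace, $T$ a real algebraic matrix, and $0<\sigma\le1$. Suppose that $\dim T(S)\ge\sigma\dim S$ for every rational $S\subseteq E$. We claim that for each $\varepsilon>0$ there is a $c>0$ with

$$\|Th\|\ge c\|h\|^{1-1/\sigma-\varepsilon}\quad\text{for all nonzero }h\in\mathbb Z^n\cap E.\tag{4.4}$$

The hypothesis applied to lines gives $Th\ne0$. It thus suffices to show that $\|Th\|<\|h\|^{1-1/\sigma-\varepsilon}$ has finitely many solutions in $\mathbb Z^n\cap E$. If not, let $S\subseteq E$ be a rational subspace of least dimension $p$ containing infinitely many. Then $p\ge2$, since $\|Th\|$ grows linearly along each rational line.

Let $r=\dim T(S)\ge\sigma p$. Choose $r$ rows of $T$ that are independent on $S$, and complete them with $p-r$ coordinate forms to $p$ independent forms on $S$. At a solution $h$, their product has absolute value at most

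$$\|h\|^{r(1-1/\sigma-\varepsilon)+p-r}\le\|h\|^{-\varepsilon}.$$

Apply Theorem 4.3 with $\varepsilon/2$, in a basis of the lattice $\mathbb Z^n\cap S$. All but finitely many solutions in $S$ lie in finitely many proper rational subspaces of $S$. This contradicts the minimality of $p$ and proves (4.4).

Now let $A$ be algebraic with $\rho>0$. For rational $S\subseteq W$,

$$\dim P(S)=\dim S-\dim(S\cap L^\perp)\ge(1-\rho)\dim S.$$

So (4.4) with $T=P$, $E=W$ and $\sigma=1-\rho$ gives (4.2).

Next let $V$ attain (4.1), and let $S\subseteq V$ be rational. Applying (4.1) to $V\cap S^\perp$ gives

$$\dim\Pi_N(S)=\dim N-\dim(N\cap S^\perp)\ge\rho\dim V-\rho(\dim V-\dim S)=\rho\dim S.$$

Thus (4.4) holds with $T=\Pi_N$, $E=V$ and $\sigma=\rho$. Taking $h=q\Pi_Vz$, where the positive integer $q$ clears the denominators of $\Pi_V$, gives (4.3).

For the second statement, give $A$ independent standard Gaussian entries. Then $L$ and $L^\perp$ are uniformly distributed subspaces of dimensions $n-m$ and $m$. Almost surely they are in general position with respect to each of the countably many rational subspaces $V$. Hence $W=\mathbb R^n$ and $\dim(V\cap L^\perp)=\max\{0,\dim V-n+m\}$. It follows that $\rho=m/n$, attained at $V=\mathbb R^n$.

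For a uniformly distributed subspace $E$ of dimension $p$ and a fixed $z\ne0$, the event $\|\Pi_Ez\|\le t\|z\|$ has probability $O(t^p)$. With $t=\|z\|^{-n/p-\varepsilon}$, these probabilities are summable over the nonzero $z\in\mathbb Z^n$. By the Borel–Cantelli lemma, almost surely there is a $c>0$ with $\|\Pi_Ez\|\ge c\|z\|^{1-n/p-\varepsilon}$ for all such $z$. Taking $E=L$ and $E=L^\perp$, with $\varepsilon$ rational, gives (4.2) and (4.3). ∎

### 4.2. The Rescaled Mesh

Let $U$ be $W$ or $\mathbb R^n$. Measuring lengths along $L$ in units of $\Delta_\ell$, and across $L$ in units of $\Delta_\ell^2$, turns the mesh steps in $U$ into the lattice

$$\Lambda_\ell=\delta_\ell\left(\Delta_\ell^{-1}P+\Delta_\ell^{-2}Q\right)(\mathbb Z^n\cap U)\subset U.$$

Let $r_\ell$ be its *covering radius*, the largest distance from a point of $U$ to $\Lambda_\ell$. Recall that the dual of a lattice spanning $U$ consists of the vectors of $U$ having integer inner products with all its elements.

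**Theorem 4.5** (Transference [9]). *For a lattice of rank $p$, the product of its covering radius in its span and the length of a shortest nonzero dual vector is at most $p/2$.*

**Lemma 4.6.** *We have $r_\ell\to0$ in each of the following cases:*

1. *$a>2$ and $U=\mathbb R^n$;*
2. *$a=2$ and $U=W$;*
3. *$A$ is typical, $a>1+\rho$, and $U=W$.*

*If $\dim L=n-1$, $U=W=\mathbb R^n$, and $a>3/2$, then $\liminf r_\ell=0$.*

*Proof.* Let $\Gamma=\mathbb Z^n\cap U$. The dual of $\Lambda_\ell$ is $\delta_\ell^{-1}(\Delta_\ell P+\Delta_\ell^2Q)\Gamma^*$. Also $q\Gamma^*\subseteq\Gamma$, where the integer $q$ is the Gram determinant of $\Gamma$.

Suppose that $r_\ell$ is bounded away from zero on an infinite set of levels. By Theorem 4.5 and $\Delta_\ell\le1$, there is a constant $M$ such that each of these levels has a nonzero $h_\ell\in\Gamma$ with

$$\|h_\ell\|\le M\Delta_\ell^{a-2},\qquad\|Ph_\ell\|\le M\Delta_\ell^{a-1}.\tag{4.5}$$

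In case 1, this gives $\|h_\ell\|<1$ for large $\ell$, which is impossible. In case 2, the $h_\ell$ range over a finite set on which $Ph\ne0$, and yet $Ph_\ell\to0$. In case 3, (4.2) and (4.5) bound $\Delta_\ell^{\,a-1-(2-a)(\omega+\varepsilon)}$ away from zero. This is impossible for small $\varepsilon$, since

$$a-1-(2-a)\omega=\frac{a-1-\rho}{1-\rho}>0.$$

If the last statement fails, then (4.5) holds for all large $\ell$. The vectors $Qh_\ell$ and $Qh_{\ell+1}$ are parallel, so

$$\|h_\ell\wedge h_{\ell+1}\|\le\|Ph_\ell\|\,\|h_{\ell+1}\|+\|h_\ell\|\,\|Ph_{\ell+1}\|=O(\Delta_\ell^{2a-3}).$$

This exterior product has integer coordinates and tends to zero, so it eventually vanishes. All later $h_\ell$ are then integer multiples of one primitive vector $h$. Hence $\|Ph\|\le\|Ph_\ell\|\to0$, contradicting $Ph\ne0$. ∎

The next lemma needs no relation between $\|x_k-\hat x\|$ and the poll size.

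**Lemma 4.7.** *Assume A1–A3, and let $K\cap U$ span $U$. If a refining subsequence with limit $\hat x$ uses full frames and satisfies $r_{\ell_k}\to0$, then $\hat x$ is not a strict saddle.*

*Proof.* Suppose that $v$ is as in Definition 3.2, with $\|v\|=1/2$. The cone $K\cap U$ has interior in $U$ and is invariant under translation by $L$. Hence there is an $e\in U\cap L^\perp$ such that $e+b\in K$ for all $b\in U$ with $\|b\|\le1$.

For $k$ in the subsequence, abbreviate $\Delta=\Delta_{\ell_k}$ and $r=r_{\ell_k}$. Let $p=P\nabla f(x_k)$, and let $\hat p=p/\|p\|$, with $\hat p=0$ if $p=0$. Choose $v_k\in\{v,-v\}$ with $p^Tv_k\le0$. By the definition of $r$, the lattice $\Lambda_{\ell_k}$ contains a point

$$\lambda=v_k+r(e-\hat p+b),\qquad b\in U,\quad\|b\|\le1.$$

This point satisfies $\lambda\in K$, $\|Q\lambda\|=O(r)$, and $p^T\lambda\le r(-\|p\|+p^Tb)\le0$.

The step $s=\Delta P\lambda+\Delta^2Q\lambda$ lies in $K\cap\delta_{\ell_k}\mathbb Z^n$ and equals $\Delta(v_k+o(1))$. For large $k$, therefore, $x_k+s$ is a feasible point of the full frame. Moreover,

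$$\nabla f(x_k)^Ts=\Delta\,p^T\lambda+\Delta^2\nabla f(x_k)^TQ\lambda\le o(\Delta^2).$$

By (3.2), $f(x_k+s)<f(x_k)$ for large $k$. But these iterations are unsuccessful, a contradiction. ∎

### 4.3. The Critical Exponent for MADS

We first give the exponents that exclude strict saddles.

**Theorem 4.8.** *Assume A1–A3. Let $\hat x$ be a refined point of MADS with full frames and any SEARCH step. Then $\hat x$ is a KKT point and is not a strict saddle in each of the following cases:*

1. *$a>2$;*
2. *$K$ is not pinched and $a=2$;*
3. *$K$ is not pinched, $A$ is typical, and $a>1+\rho$;*
4. *$K$ is a half-space, $a>3/2$, and the whole sequence of iterates converges to $\hat x$.*

*Proof.* Theorem 3.1 gives the KKT property. Cases 1–3 follow from Lemmas 4.6 and 4.7.

In case 4, if $L$ is rational, then $W=L$, $\rho=0$ and $K$ is not pinched, so case 3 applies. Otherwise $W=\mathbb R^n$, and Lemma 4.6 gives a sequence of levels along which $r_\ell\to0$. Choose an unsuccessful iteration at each large level of this sequence, and apply Lemma 4.7. ∎

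Under strict complementarity, Theorem 4.8 yields (3.1). If, in addition, $f$ is $C^2$ near $\hat x$ and its Hessian is nondegenerate as a form on $L$, then the usual sufficient condition makes $\hat x$ a strict local minimizer.

The lower bounds all use one family of quadratic programs. Let $g^T$ be the sum of the rows of $A$. Then $g\in L^\perp$, and there is a $c_0>0$ such that

$$g^Tx=\|Ax\|_1\ge c_0\|Qx\|\qquad(x\in K).\tag{4.6}$$

Given a rational subspace $V$ with $L\not\subseteq V^\perp$, and $\eta>0$, consider

$$f(x)=g^Tx-\eta\|\Pi_Vx\|^2+\eta\beta\|x-\Pi_Vx\|^2,\qquad\Omega=K\cap[-1,1]^n.\tag{4.7}$$

Here $\beta>0$ is fixed so that $\beta\|v-\Pi_Vv\|^2<\|\Pi_Vv\|^2$ for some $v\in L$. The origin is then a strict saddle, with strict complementarity and a nonsingular Hessian.

**Theorem 4.9.** *Suppose that either $K$ is pinched and $1<a\le2$, or $A$ is typical and $1<a<1+\rho$. Then $V$ and $\eta$ can be chosen so that problem (4.7) satisfies $f(s)\ge f(0)$ for all $\ell\ge0$ and all $s\in F_\ell\cap\Omega$. Consequently, under every poll rule, a run with empty SEARCH that starts at or reaches the origin stays there.*

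*Proof.* A feasible step with $\Pi_Vs=0$ has $f(s)\ge0$. It suffices to find $V$ and $c'>0$ such that

$$\|Qs\|\ge c'\Delta_\ell^2\quad\text{for all $\ell\ge0$ and all }s\in F_\ell\cap K\text{ with }\Pi_Vs\ne0.\tag{4.8}$$

Indeed, (4.6) then gives $f(s)\ge(c_0c'-\eta\kappa^2)\Delta_\ell^2$, which is positive for small $\eta$.

Suppose that $K$ is pinched and $a\le2$. The span $S$ of $\mathbb Z^n\cap K\cap W$ is a proper rational subspace of $W$, so $L\not\subseteq S$. Take $V=S^\perp$. If $s=\delta_\ell z\in K$ and $\Pi_Vs\ne0$, then $z\notin W$. Since $W$ is rational, the integer points outside $W$ have distance at least some $c'>0$ from it. Hence

$$\|Qs\|\ge\operatorname{dist}(s,W)\ge c'\delta_\ell\ge c'\Delta_\ell^2.$$

Suppose now that $A$ is typical and $1<a<1+\rho$. Take $V$ and $N$ from Definition 4.2. We have $L\not\subseteq V^\perp$ because $\rho<1$. Put

$$\theta=1+(1-1/a)(1/\omega+\varepsilon).$$

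For $\varepsilon=0$, this expression is strictly increasing in $a$ and equals $2/(1+\rho)$ at $a=1+\rho$. We may therefore fix $\varepsilon>0$ so that $\theta<2/(1+\rho)$. Apply (4.3) to $z=s/\delta_\ell$, whose norm is at most $\kappa\delta_\ell^{1/a-1}$. This gives a $c_1>0$ with

$$\|\Pi_Ns\|\ge c_1\delta_\ell^\theta\quad\text{for all $\ell\ge0$ and all }s\in F_\ell\text{ with }\Pi_Vs\ne0.\tag{4.9}$$

Since $N\subseteq L^\perp$ and $\theta<2/a$, inequality (4.8) follows. ∎

The convergence theory of MADS allows an arbitrary SEARCH step. In that generality, the second lower bound extends to other starting points when $W=\mathbb R^n$.

**Theorem 4.10.** *Let $A$ be typical, $W=\mathbb R^n$, and $1<a<1+\rho$. Consider the problem of Theorem 4.9, any $x_0\in\Omega$ with $f(x_0)>f(0)$, and any sufficiently large $\ell_0$. There is a SEARCH step, using at most one point per iteration, such that under every poll rule the iterates converge to the strict saddle at the origin without ever reaching it.*

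*Proof.* Keep $V$, $N$ and $\theta$ from the preceding proof. Choose $a'>1+\rho$ with $\theta<2/a'$, and put $t_\ell=\delta_\ell^{2/a'}$. Then

$$\Delta_\ell^2\le t_\ell=o(\delta_\ell^\theta).$$

The set $L^\perp\cap\operatorname{int}K$ is nonempty and open in $L^\perp$, and $N\ne\{0\}$. So it contains a point $e$ with $\Pi_Ne\ne0$. Apply case 3 of Lemma 4.6 with exponent $a'$. Translating a lattice does not change its covering radius, so there are points $y_j\in x_0+\delta_j\mathbb Z^n$ with $t_j^{-1/2}Py_j+t_j^{-1}Qy_j\to e$. Thus

$$Qy_j=t_j(e+o(1)),\qquad\|y_j\|^2=o(t_j).$$

In particular, $y_j\in\Omega$ for large $j$, and $f(y_j)=O(t_j)$. Define

$$\Phi_j=\{x\in\Omega:\ \Pi_Vx=\Pi_Vy_j,\ f(x)\le f(y_j)\}.$$

By (4.6), every $x\in\Omega$ satisfies

$$f(x)\ge c_0\|\Pi_Nx\|-\eta\|\Pi_Vx\|^2+\eta\beta\|x-\Pi_Vx\|^2.\tag{4.10}$$

On $\Phi_j$ we have $\Pi_Nx=t_j(\Pi_Ne+o(1))$ and $\|\Pi_Vx\|^2=o(t_j)$. Hence there are positive constants $c_2,c_3,c_4$ such that, for large $j$,

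$$c_2t_j\le f(x)\le c_3t_j\quad\text{and}\quad\|x\|^2\le c_4t_j\qquad(x\in\Phi_j).\tag{4.11}$$

Fix an integer $J\ge1$ such that $c_3t_{j+J}<c_2t_j$ for all $j$.

Let $j\ge\ell_0$ and $\ell_0\le\ell\le j+J$, so that $t_j\le\tau^{2J/a'}t_\ell$. Suppose that $x\in\Phi_j$, $s\in F_\ell$, $x+s\in\Omega$, and $\Pi_Vs\ne0$. By (4.9) and (4.10),

$$f(x+s)\ge c_0\left(c_1\delta_\ell^\theta-\|\Pi_Ny_j\|\right)-\eta\left(\|y_j\|+\kappa\Delta_\ell\right)^2\ge c_0c_1\delta_\ell^\theta-Ct_\ell,$$

where $C$ does not depend on $j$, $\ell$ or $\ell_0$. If $\ell_0$ is large, the right side exceeds $c_3t_j\ge f(x)$. So a successful poll from $\Phi_j$ at any such level stays in $\Phi_j$.

Take $\ell_0$ large enough that also $c_3t_{\ell_0}<f(x_0)$. For $j=\ell_0,\ell_0+J,\ell_0+2J,\dots$, let the SEARCH step propose $y_j$ at the first iteration of level $j$, and end that iteration if $y_j$ is an improvement.

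The point $y_{\ell_0}$ is accepted. Once $y_j$ is accepted, the iterates remain in $\Phi_j$ until level $j+J$ is first reached. Then $y_{j+J}$ is accepted, by (4.11) and the choice of $J$. Every level is reached because $\Omega$ is compact. By (4.11), $x_k\to0$ and $f(x_k)>0$ for all $k$. ∎

Call $K$ *safe* for the exponent $a$ if no run with full frames, for any SEARCH step and any problem satisfying A1–A3 with this cone, converges to a strict saddle $\hat x$. A number $a^*\ge1$ is the *critical exponent* of $K$ if $K$ is safe for all $a>a^*$ and unsafe for all $1<a<a^*$.

**Corollary 4.11.** *A cone $K$ as in A3 is safe for $a=2$ if and only if it is not pinched. Its critical exponent is*

$$a^*=\begin{cases}2&\text{if $K$ is pinched},\\ 1+\rho&\text{if $K$ is not pinched and $A$ is typical.}\end{cases}$$

*This covers every $A$ with algebraic entries. For $1\le m<n$ and almost every $A\in\mathbb R^{m\times n}$, it gives $a^*=1+m/n$. For a half-space $\{x:\nu^Tx\ge0\}$ whose coefficients are algebraic and span a space of dimension $r\ge2$ over $\mathbb Q$, it gives $a^*=1+1/r$.*

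*Proof.* All but the last statement follow from Lemma 4.4 and Theorems 4.8 and 4.9, since a cone with $W=\mathbb R^n$ is not pinched.

For the half-space, the rational vectors orthogonal to $\nu$ form a space of dimension $n-r<n-1$ over $\mathbb Q$. Hence $W=\mathbb R^n$, and the smallest rational subspace containing $\nu$ has dimension $r$. Since $L^\perp=\mathbb R\nu$, we get $\rho=1/r$. ∎

In the plane we can treat every irrational slope, including the borderline exponent. The *irrationality exponent* $\mu(\alpha)\in[2,\infty]$ is the supremum of the $\mu$ for which $|\alpha-p/q|<q^{-\mu}$ has infinitely many rational solutions.

**Theorem 4.12.** *Let $\alpha$ be irrational, $\nu=(-\alpha,1)^T$, and $K=\{x\in\mathbb R^2:\nu^Tx\ge0\}$. For $1<a\le2$, put $\xi=(2-a)/(a-1)$. Then $K$ is safe if and only if*

$$\inf_{z\in\mathbb Z^2\setminus\{0\}}|\nu^Tz|\,\|z\|^\xi=0.\tag{4.12}$$

*Consequently, its critical exponent is $1+1/\mu(\alpha)$.*

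*Proof.* Note that $\delta_\ell(\Delta_\ell/\delta_\ell)^{-\xi}=\Delta_\ell^2$. If the infimum is positive, then (4.8) holds with $V=\mathbb R^2$. Every poll rule then stalls on (4.7) for small $\eta$.

Conversely, assume (4.12), and suppose that a run with full frames converges to a strict saddle, which we take to be $0$. Choose integer vectors $z_i$ with $\nu^Tz_i>0$ and $(\nu^Tz_i)\|z_i\|^\xi\to0$. Necessarily $\|z_i\|\to\infty$. Let $\ell=\ell(i)$ be the least level with $\delta_\ell\|z_i\|\le\Delta_\ell$, and put $s=\delta_\ell z_i$. For large $i$,

$$\pm s\in F_\ell,\qquad\|s\|\ge\Delta_\ell/\tau,\qquad0<\nu^Ts=o(\Delta_\ell^2).$$

Let $x$ be the iterate at an unsuccessful iteration of level $\ell$. If $\nu^Tx\ge\nu^Ts$, then both $x+s$ and $x-s$ are feasible, and by (3.2) one of them is an improvement. Hence $0\le\nu^Tx<\nu^Ts$ for large $i$, and so $\|Qx\|=o(\Delta_\ell^2)$.

Since $L$ is a line orthogonal to $\nabla f(0)$, inequality (3.2) and Lipschitz continuity give

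$$f(y)\le f(0)-\gamma\|Py\|^2+C\|Qy\|\quad\text{for $y$ near }0.$$

Monotonicity of the run gives $f(x)\ge f(0)$, so taking $y=x$ shows that $\|Px\|=o(\Delta_\ell)$. Taking the feasible point $y=x+s$ then gives $f(x+s)<f(0)\le f(x)$ for large $i$, a contradiction.

Finally, $\xi+1=1/(a-1)$. Condition (4.12) holds if $\xi+1<\mu(\alpha)$ and fails if $\xi+1>\mu(\alpha)$. Exponents $a>2$ are covered by Theorem 4.8. ∎

Every irrational half-plane has $\rho=1/2$, but one with a Liouville slope has critical exponent $1$. The typicality hypothesis in Corollary 4.11 therefore cannot be dropped.

## 5. Examples

The first example refutes (C1) and (C2) and can be checked without Section 4. The second varies its data. The third shows why strict complementarity is needed to obtain (3.1). In this section, subscripts on $x$ and $s$ denote coordinates.

### 5.1. An example where LTMADS and OrthoMADS stall at a strict saddle

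Consider

$$f(x)=30x_3-\|x\|^2,\qquad\Omega=\{x\in[-1,1]^3:\ 2|x_2-\sqrt2\,x_1|\le x_3\}.$$

At the origin, $L$ is spanned by $v=(1,\sqrt2,0)^T$, and $f(tv)=-3t^2$. Here $W=\{x:x_3=0\}$ and $K\cap W=L$, so the cone is pinched.

At level $\ell$, every poll step of LTMADS or OrthoMADS satisfies $s\in4^{-\ell}\mathbb Z^3$ and $\|s\|_\infty\le3\cdot2^{-\ell}$ [8, 3]. Since $\sqrt2$ is irrational, a nonzero feasible step from the origin has $s_3\ge4^{-\ell}$. Therefore

$$f(s)\ge(30-27)\,4^{-\ell}>0.$$

Started at the origin with empty SEARCH, both algorithms stay there forever. Their poll directions are asymptotically dense, almost surely in the case of LTMADS [8, 3]. The set $\Omega$ is convex with nonempty interior, and $\nabla^2f=-2I$. All hypotheses of (C1) and (C2) hold, and both conclusions fail.

The run need not start at the saddle. At level $0$, LTMADS with $2n$ directions polls along the coordinate axes. From $(0,0,1)$, its only feasible poll point is the origin, which it accepts.

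### 5.2. Examples where the data are changed

The cone $\{x:|x_3|\le x_2-\sqrt2\,x_1\}$ has the same $L$ and $W$ as above, but it meets $W$ in a half-plane. It is not pinched, and $\rho=1/2$, so its critical exponent is $3/2$. The exponent thus depends on the cone as well as on the face.

Irrational data are unnecessary if one constraint may be nonlinear. The argument of Section 5.1 also refutes (C1) on the set

$$\{x\in[-1,1]^3:\ (x_2^2-2x_1^2)^2\le x_3\},$$

whose boundary is smooth near the origin.

If $\sqrt2$ in Section 5.1 is replaced by a fraction $p/q$ in lowest terms, the critical exponent drops to $1$. However, a nonzero feasible step with $s_3=0$ then has $|s_1|\ge q4^{-\ell}$. The two algorithms still cannot leave the origin while $2^{-\ell}>3/q$.

### 5.3. An example where no mesh exponent suffices

For $j\ge1$, let $I_j=[3\cdot2^{-j-2},\,5\cdot2^{-j-2}]$. Let $\psi\ge0$ be a smooth function whose zero set is the closed set $(-\infty,0]\cup\bigcup_jI_j$. Consider

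$$f(x)=x_1(x_2-x_1)+\int_0^{x_2}\psi(t)\,dt,\qquad\Omega=[0,1]\times[-1,1].$$

The point $y_j=(0,2^{-j})$ minimizes $f$ over the feasible points within distance $2^{-j-2}$ of it. The intervals $I_j$ are disjoint, so $f(y_{j+1})<f(y_j)$.

Take $\tau=4$ and any $a>1$. Start at $y_1$ with $\kappa\Delta_{\ell_0}\le1/8$, and never coarsen the mesh. At $y_j$, let the SEARCH step propose $y_{j+1}$ as soon as $\kappa\Delta_\ell\le2^{-j-3}$, by which time $y_{j+1}$ is on the mesh.

Every poll fails, whatever the frame, and the iterates converge to the origin. There $\nabla f=0$, and the feasible direction $(1,0)^T$ has curvature $-2$, so (3.1) fails. This direction lies outside $L$, in agreement with Theorem 4.8. Gould and Toint [14] observed a related gap between weak and strong second-order conditions for interior barrier methods.

## 6. Concluding Remarks

Dense directions suffice for the first-order theory of MADS, but second-order convergence at a face also requires a fine enough mesh. With full frames, the exponents that exclude strict saddles on all polyhedra in dimension at least three are exactly those greater than $2$. The standard mesh fails precisely on pinched cones. For algebraic and for almost all constraint matrices, Corollary 4.11 gives the threshold face by face.

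We have not decided the borderline case $a=1+\rho$ in general, and it appears to be hard. By Theorem 4.12, a half-plane of irrational slope $\alpha$ is safe for $a=3/2$ exactly when the continued fraction of $\alpha$ has unbounded partial quotients. For $\alpha=2^{1/3}$, this is a classical question that, to our knowledge, remains open.

Our positive results use full frames and make no claim about efficiency. The stalling results assume an empty SEARCH, and Theorem 4.10 uses a deliberately unhelpful one. A well-chosen SEARCH step can escape these saddles. Below the critical exponent, however, any guarantee must come from trial points outside the poll region.
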